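# Differential Privacy and Description Length Are Complete for Max-Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** An analysis that reveals little about a dataset leaves it fit for further use. Dwork, Feldman, Hardt, Pitassi, Reingold and Roth measured what is revealed by approximate max-information. They gave two ways to keep it small on i.i.d. data: differential privacy and short outputs. We ask whether there is a third.

We show that, given polynomially more data, there is not. Suppose an algorithm on $n$ records of $d$ bits each has $\beta$-approximate max-information at most $k$ under every i.i.d. distribution. Then its output can be reproduced, jointly with its input and up to error $O(\beta)$, by running a differentially private algorithm on a larger sample and then releasing $\lceil k+\log\ln(1/\beta)\rceil$ bits. A converse also holds, so this is an operational characterization of max-information.

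We determine the size of the larger sample up to logarithmic factors. It is $n^2d^2/(\varepsilon\beta)$ for pure differential privacy and $n^2d^{3/2}/(\varepsilon\beta)$ for approximate differential privacy. The latter falls to $n^2d/(\varepsilon\beta)$ if the short output may come first, and further alternation does not help. The main tools are differentially private versions of the finite de Finetti theorem.

## 1 Introduction

When analyses of a dataset are chosen in light of earlier results, the usual guarantees of statistical validity no longer apply. They can be restored if the earlier results carry little information about the dataset. Dwork et al. [DFH+15] made this precise with *approximate max-information*. If an output has $\beta$-approximate max-information $k$, then an event that would have probability $p$ on fresh data has probability at most $2^kp+\beta$ on the reused data.

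They proved that two rather different kinds of algorithm have this property. An output of $\ell$ bits has max-information about $\ell$. An $\varepsilon$-differentially private output has max-information about $\varepsilon^2n$ on $n$ i.i.d. records. Neither kind covers the other. Releasing a few bits of the first record is not private, while a private algorithm can release a long string that many records share.

How much lies beyond these two techniques and their compositions? The appendix of [DFH+15] gives a partial answer. When the data distribution is *known*, an output with small max-information can be replaced by a short one: draw a list of candidates from the marginal distribution of the output, and release an index into the list. As noted there, this does not apply to an unknown i.i.d. distribution, which is the setting of data analysis. Nor can one first learn the distribution, since for $d$-bit records that takes about $2^d$ samples.

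### 1.1 Our Results

We show that the two techniques are complete. Let $\mathcal A$ be any algorithm on $n$ records whose $\beta$-approximate max-information is at most $k$ under every i.i.d. distribution.

**A decomposition.** There is a differentially private algorithm that reads $N$ records and publishes a list of about $2^k$ candidates, from which the output of $\mathcal A$ on the first $n$ records can be selected, up to error $O(\beta)$ (Theorem 14). The size $N$ is polynomial in $n$ and $d$. It depends neither on $k$ nor on the range of $\mathcal A$. Conversely, such a simulation with $\varepsilon\le1/n$ implies max-information $k+O(\log(1/\beta))$ (Theorem 6). The two steps can also be taken in the opposite order (Theorem 17).

**The cost of the decomposition.** The table gives the number of records that is necessary and sufficient in the worst case over $\mathcal A$. It omits factors polylogarithmic in $n,d,1/\beta,1/\delta$. Theorem 19 gives the parameter range for the lower bounds.

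| Form of the simulation | Records |
|---|---|
| $\varepsilon$-private step, then a short output | $n^2d^2/(\varepsilon\beta)$ |
| $(\varepsilon,\delta)$-private step, then a short output | $n^2d^{3/2}/(\varepsilon\beta)$ |
| Short output, then an $(\varepsilon,\delta)$-private step | $n^2d/(\varepsilon\beta)$ |
| Any alternation, with total privacy parameters $(\varepsilon,\delta)$ | $n^2d/(\varepsilon\beta)$ |

All the lower bounds hold for one simple algorithm, which reports a field on which two records agree. They also show where completeness ends. If records may be arbitrarily long, an algorithm on two records with max-information $k$ can require $2^{\Omega(k)}$ records to simulate. Our simulations are information-theoretic, and we make no claim about their running time.

### 1.2 Passing a Test Privately

A model $q$ of the data gives a list of candidates, obtained by running $\mathcal A$ on synthetic samples from $q$. Max-information is bounded for *every* distribution, so the list would work if $q$ were the truth. Whether it works on the real data is therefore a goodness-of-fit test for $q$. We show that any such test can be passed by a privately fitted model, although the model may be far from the truth (Theorem 8).

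By minimax duality we may assume a prior on the dataset. It then suffices to release a private statistic given which $n$ random records look independent. For pure privacy we take the statistic that best trades prediction of one record against information about the dataset. Optimality makes it an exponential mechanism. Optimality also makes the records nearly independent, since otherwise it would pay to reveal a few of them. For approximate privacy we refine the model over many rounds and charge each record only for changes in its own predicted probability.

### 1.3 Related Work

Rogers, Roth, Smith and Thakkar [RRST16] bounded the max-information of approximate differential privacy on product distributions, and showed that the order of composition matters there. The closest converse we know is due to Bun et al. [BGH+23]. They show that max-information on product distributions, replicability and approximate privacy can solve the same statistical tasks when the max-information is below a small constant. For PAC learning there are also qualitative equivalences between bounded information and privacy; see [MSS23]. Our results hold for every $k$ and reproduce the joint distribution of input and output.

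Short descriptions of private outputs appear in [BNS13, DFH+15]. Compression to mutual information for a known source is due to [HJMR10, LE18]. Compression for a receiver with a different prior is studied in [BR11, JKKS11]. Dziugaite and Roy [DR18] proposed privately chosen priors for PAC-Bayes bounds. In these terms, our problem is to show that a good prior can always be chosen privately.

Decorrelation by conditioning on raw samples is the information-theoretic proof of the finite de Finetti theorem [RT12, BH17, BGK23], which we reuse in Lemma 16. Passing a test by a minimax argument goes back to Sandroni [San03]. Our pure mechanism is an information bottleneck [TPB99]. The link between rate-distortion optima and the exponential mechanism [MT07] was observed by Mir [Mir12]. Our approximate mechanism draws on private multiplicative weights [HR10] and on individual, outcome-dependent privacy accounting [FZ21, KMS21, CL23]. The lower bounds use packing [HT10] and fingerprinting [BUV14, DSS+15].

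## 2 Preliminaries and Basic Techniques

The sets $\mathcal X,\mathcal Y$ are finite, $\log$ is binary, $d=\log|\mathcal X|\ge1$ and $h=\ln|\mathcal X|$. Entropy $H$, mutual information $I$ and the divergence $\mathrm{KL}$ are in nats. We write $P_T$ for the empirical distribution of a dataset $T$. Throughout, $k\ge0$, $\beta\in(0,1/4]$, $\varepsilon\in(0,1]$ and $\delta\in[0,1/2]$. The letter $C$ denotes a sufficiently large absolute constant.

An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-differentially private, or *private* for short, if
$$\Pr[\mathcal M(T)\in O]\le e^\varepsilon\Pr[\mathcal M(T')\in O]+\delta$$
for all events $O$ and all $T,T'$ differing in one record. For datasets differing in $c$ records, the inequality then holds with parameters $(c\varepsilon,\,ce^{c\varepsilon}\delta)$. This is *group privacy*.

### 2.1 Max-Information

For a randomized algorithm $\mathcal A:\mathcal X^n\to\mathcal Y$, let $Q_P$ be the law of $\mathcal A(S)$ when $S\sim P^n$. For a distribution $Q$ on $\mathcal Y$, define the *excess*
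$$\mathrm{ex}_k(S,Q)=\sum_y\big(\Pr[\mathcal A(S)=y]-2^kQ(y)\big)_+\in[0,1].$$

**Definition 1.** $\mathcal A$ has *i.i.d. max-information $(k,\beta)$* if $\mathbb E_{S\sim P^n}[\mathrm{ex}_k(S,Q_P)]\le\beta$ for every distribution $P$ on $\mathcal X$.

Equivalently, $\Pr[(S,\mathcal A(S))\in O]\le2^k(P^n\times Q_P)(O)+\beta$ for every $P$ and every event $O$. This is the condition $I_\infty^\beta(S;\mathcal A(S))\le k$ of [DFH+15].

**Lemma 2.** *Suppose that for every $P$ there is a $Q$ with $\mathbb E_{S\sim P^n}[\mathrm{ex}_k(S,Q)]\le\gamma$. Then $\mathcal A$ has i.i.d. max-information $(k+\log(1/\beta),\,\gamma+\beta)$.*

*Proof.* The outputs with $Q_P(y)<\beta Q(y)$ have total probability at most $\beta$. All other outputs satisfy $(2^k/\beta)Q_P(y)\ge2^kQ(y)$. ∎

The next lemma is the rejection sampling step from the appendix of [DFH+15].

**Lemma 3.** *Given $S$, $Q$ and at least $2^k\ln(1/\beta)$ independent draws from $Q$, one can select a draw whose law is within total variation distance $\mathrm{ex}_k(S,Q)+\beta$ of $\mathcal A(S)$.*

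*Proof.* Since $2^k\ge1$, moving the excess mass gives a distribution $p\le2^kQ$ at distance $\mathrm{ex}_k(S,Q)$ from $\mathcal A(S)$. Accept each draw $y$ with probability $p(y)/(2^kQ(y))$. The first accepted draw has law $p$. Each draw is accepted with probability $2^{-k}$, so all are rejected with probability at most $\beta$. ∎

### 2.2 Composing Privacy and Description Length

**Definition 4.** An *$(\varepsilon,\delta,\ell)$-composition* $\mathcal B$ draws public coins and runs a sequence of steps with finite ranges on a dataset $T\in\mathcal X^N$. Each step may depend on the coins and on earlier outputs. Step $i$ is either *private*, meaning $(\varepsilon_i,\delta_i)$-private, or *short*, meaning that its range is $\{0,1\}^{\ell_i}$. The parameters sum to at most $\varepsilon,\delta,\ell$, respectively. The result $\mathcal B(T)$ is a function of the coins and the outputs.

The composition is *privacy-first* if it consists of a private step followed by a short step. It is *message-first* if the order is reversed.

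We say that $\mathcal B$ *simulates $\mathcal A$ with error $\gamma$* if the following holds for every $P$. When $T\sim P^N$ and $S$ consists of the first $n$ records of $T$, the pairs $(S,\mathcal B(T))$ and $(S,\mathcal A(S))$ are within total variation distance $\gamma$.

**Lemma 5.** *For every $(\varepsilon,\delta,\ell)$-composition $\mathcal B$ and dataset $T_0$ there is a distribution $\nu$ such that*
$$\Pr[\mathcal B(T)\in O]\le e^{c\varepsilon}\big(2^\ell\nu(O)+c\delta\big)$$
*for all $O$ and all $T$ differing from $T_0$ in at most $c$ records.*

*Proof.* Let $\nu$ be the law of the result in a reference execution, in which private steps run on $T_0$ and short steps return uniform strings. Fix the coins. After any history, the output law of private step $i$ on $T$ exceeds $e^{c\varepsilon_i}$ times its law on $T_0$ by total mass at most $ce^{c\varepsilon_i}\delta_i$. Deleting this mass at every private step removes probability at most $ce^{c\varepsilon}\delta$. In what remains, every transcript has at most $2^\ell e^{c\varepsilon}$ times its reference probability. ∎

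This gives the easy direction of the characterization.

**Theorem 6.** *If an $(\varepsilon,\delta,\ell)$-composition with $\varepsilon\le1/n$ simulates $\mathcal A$ with error $\gamma$, then $\mathcal A$ has i.i.d. max-information $(\ell+\log(e/\beta),\ \gamma+\beta+en\delta)$.*

*Proof.* Apply Lemma 5 with $c=n$, where $T_0$ is $T$ with its first $n$ records overwritten by fixed values. Let $Q$ be the average of $\nu$ over the other records, which are independent of $S$. For every event $O$,
$$\Pr[(S,\mathcal A(S))\in O]\le e2^\ell(P^n\times Q)(O)+en\delta+\gamma.$$
Now apply Lemma 2. ∎

## 3 Passing a Test Privately

**Definition 7.** A *test of level $\beta$* assigns a value $\psi(q,S)\in[0,1]$ to each distribution $q$ on $\mathcal X$ and each $S\in\mathcal X^n$, so that $\mathbb E_{S\sim q^n}[\psi(q,S)]\le\beta$ for every $q$.

One may think of $\psi(q,S)$ as the probability of rejecting the model $q$ on the sample $S$. Define
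$$N_0=\frac{Cn^2d}{\varepsilon\beta}\times\begin{cases}d+\log(n/\beta)&\text{if }\delta=0,\\[2pt]\sqrt{\big(d+\log\frac n{\beta\delta}\big)\log\frac1\delta}&\text{if }\delta>0.\end{cases}\tag{1}$$

**Theorem 8.** *Let $\psi$ be a test of level $\beta$ and let $N\ge N_0$. There is an $(\varepsilon,\delta)$-private algorithm $\mathcal M$, whose outputs are finitely many distributions on $\mathcal X$, such that for every $T\in\mathcal X^N$,*
$$\mathbb E_{S\sim P_T^n}\big[\psi(\mathcal M(T),S)\big]\le39\beta .$$

We measure distance by the Le Cam divergence
$$\Lambda(p,q)=\frac12\sum_x\frac{(p(x)-q(x))^2}{p(x)+q(x)},$$
with $0/0=0$. We write $\Lambda_U$ for the sum restricted to $U\subseteq\mathcal X$. Note that $\Lambda(p,q)\le\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2\le\mathrm{KL}(p\|q)$.

Our first lemma says that a model passes every test if additional records do little to improve its predictions. It is a variant of the chain inequality for Hellinger distance [Jay09].

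**Lemma 9.** *Let $W$ and $S=(X_1,\dots,X_n)$ be jointly distributed, and let $q$ be a distribution on $\mathcal X$ determined by $W$. Let $p_i$ be the law of $X_i$ given $W$ and $X_{<i}$. For every test of level $\beta$,*
$$\mathbb E[\psi(q,S)]\le8\beta+10\sum_{i=1}^n\mathbb E[\Lambda(p_i,q)].$$

*Proof.* Condition on $W$. Let $\nu$ be the law of $S$, let $a=\sum_i\mathbb E[\Lambda(p_i,q)]$, and put
$$F_i=\frac{p_i(X_i)-q(X_i)}{p_i(X_i)+q(X_i)}.$$
Conditionally on $X_{<i}$, direct calculation gives
$$\mathbb E[F_i]=\Lambda(p_i,q),\qquad\mathbb E[F_i^2]\le2\Lambda(p_i,q),\qquad\mathbb E\big[(1+F_i)^{-1}\big]\le1.$$
So $\Pi=\prod_i(1+F_i)$ satisfies $\mathbb E[\ln\Pi-1+1/\Pi]\le a$. The integrand is nonnegative, and it exceeds $1/6$ when $\Pi>2$. Hence $\Pr[\Pi>2]\le6a$. Also $\Pr[\sum_iF_i^2>1/2]\le4a$. Outside these two events,
$$\frac{\nu(S)}{q^n(S)}=\prod_i\frac{1+F_i}{1-F_i}=\frac{\Pi^2}{\prod_i(1-F_i^2)}\le8 .$$
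Thus $\mathbb E_\nu[\psi]\le8\,\mathbb E_{q^n}[\psi]+10a$. Average over $W$. ∎

In the next two subsections $T$ is drawn from an arbitrary known prior $\pi$ on $\mathcal X^N$. Given $T$, the records $X,X_1,\dots,X_n$ are independent draws from $P_T$, independent of the algorithm. The algorithm may depend on $\pi$, but it must be private on all datasets. We set $\lambda=\beta/(n^2h)$.

### 3.1 Pure Differential Privacy

**Lemma 10.** *If $\delta=0$ and $N\ge N_0$, there is an $\varepsilon$-private algorithm with finite range whose output $Z$ is a distribution on $\mathcal X$ satisfying $\mathbb E[\mathrm{KL}(p_i\|Z)]\le2\beta/n$ for every $i$. Here $p_i$ is the law of $X_i$ given $Z$ and $X_{<i}$.*

By the chain rule, the law of $S$ given $Z$ is then within expected divergence $2\beta$ of $Z^n$. This is a finite de Finetti theorem with a private mixing variable.

*Proof.* Let $G=\lceil|\mathcal X|(1+n/\beta)\rceil$, and let $\mathcal Q$ be the set of distributions whose probabilities are positive multiples of $1/G$. Every distribution $p$ has a *rounding* $q\in\mathcal Q$ with
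$$q\ge(1-|\mathcal X|/G)\,p\ge e^{-\beta/n}p.$$
To obtain it, give each $x$ weight $\lfloor(G-|\mathcal X|)p(x)\rfloor+1$ out of $G$ and distribute the remainder arbitrarily.

Let $\rho(T,q)=\mathbb E_{x\sim P_T}\ln(1/q(x))$. Among channels from $T$ to $Z\in\mathcal Q$, choose one that minimizes
$$\mathbb E[\rho(T,Z)]+\lambda I(T;Z).\tag{2}$$
A minimizer exists by compactness. Let $\mu$ be its output marginal, and define, for all $T$,
$$K(q\mid T)\ \propto\ \mu(q)\exp(-\rho(T,q)/\lambda).$$
For every channel, $I(T;Z)$ is at most the expected divergence from $\mu$ of the law of $Z$ given $T$. Equality holds for the chosen minimizer. When $I(T;Z)$ is replaced by this upper bound, $K$ minimizes (2), by the Gibbs variational principle. So $K$ also minimizes (2) itself, and we use $K$ from now on.

Changing one record changes $\rho$ by at most $(\ln G)/N$. Hence $K$ is private with parameter $2(\ln G)/(\lambda N)\le\varepsilon$.

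Fix $i$ and let $Z'$ be the rounding of $p_i$. It is a function of $(Z,X_{<i})$, so it is the output of a channel from $T$, and
$$I(T;Z')\le I(T;Z)+nh.$$
Given $T$, the record $X_i$ is independent of $Z$ and $Z'$. Therefore
$$\mathbb E[\rho(T,Z)]-\mathbb E[\rho(T,Z')]=\mathbb E\ln\frac{Z'(X_i)}{Z(X_i)}\ge\mathbb E[\mathrm{KL}(p_i\|Z)]-\frac\beta n .$$
By optimality of $K$, the left side is at most $\lambda nh=\beta/n$. ∎

### 3.2 Approximate Differential Privacy

The pure mechanism loses a factor of $d$ because the logarithmic loss has range about $d$. We now use bounded scores over many rounds, and give each possible record a budget $B=h+2\ln(n/\beta)$. Write $W_t=(Z_1,\dots,Z_t)$ for the first $t$ outputs and $q_t$ for the law of $X$ given $W_t$.

> **Algorithm Refine.** For $t=0,1,\dots$:
>
> 1. Let $U_t=\{x:\sum_{s\le t}f_s(x)^2<B\}$ be the set of *active* records.
> 2. For a channel from $T$ to $Z\in\mathcal X^n$, let $q^z$ be the law of $X$ given $W_t$ and $Z=z$. Using the posterior of $T$ given $W_t$, choose a channel $K$ maximizing
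> $$J(K)=\mathbb E[\Lambda_{U_t}(q^Z,q_t)]-\lambda I(T;Z).$$
> Let $J_t$ be the maximum and $\mu$ the output marginal of $K$.
> 3. For $z$ in the support of $\mu$, let $f^z=(q^z-q_t)/(q^z+q_t)$ on $U_t$ and $f^z=0$ elsewhere. Let
> $$g(T,z)=\mathbb E_{P_T}\big[f^z-\tfrac12(f^z)^2\big]-\mathbb E_{q_t}\big[f^z+\tfrac12(f^z)^2\big].$$
> 4. Draw $Z_{t+1}=z$ with probability proportional to $\mu(z)e^{g(T,z)/\lambda}$, and set $f_{t+1}=f^z$.

The maximum in step 2 exists by compactness. The actual dataset is used only to evaluate $g$ in step 4. Every history that the algorithm can generate has positive probability under the prior, so the algorithm is defined on all datasets.

**Lemma 11.** *On the support of the posterior, the channel in step 4 equals $K$. In particular, $q_{t+1}=q^{Z_{t+1}}$.*

*Proof.* For $a,a'\ge0$, the maximum over $f$ of $(a-a')f-\frac12(a+a')f^2$ is $(a-a')^2/(2(a+a'))$. It is attained at $f=(a-a')/(a+a')$. Hence every channel $K'$ into the support of $\mu$ satisfies
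$$\mathbb E_{K'}[g(T,Z)]-\lambda\,\mathbb E[\mathrm{KL}(K'(\cdot\mid T)\|\mu)]\ \le\ J(K')\ \le\ J(K),$$
with equality throughout for $K'=K$. So $K$ maximizes the left side. On the support of the posterior, the unique maximizer of the left side is the channel in step 4. ∎

We establish privacy first and accuracy second.

**Lemma 12.** *If $\delta>0$ and $N\ge N_0$, then any number of rounds of Refine is $(\varepsilon,\delta)$-private.*

*Proof.* Let $\kappa=1/(\lambda N)$ and $\theta=2\ln(1/\delta)/\varepsilon\ge1$. By (1),
$$\kappa\le\frac{\varepsilon}{16\sqrt{(B+1+\ln(1/\delta))\ln(1/\delta)}}.\tag{3}$$
Let $T'$ be obtained from $T$ by replacing a record $x$ with $x'$, and put
$$u_t=\big(f_t(x)-\tfrac12f_t(x)^2\big)-\big(f_t(x')-\tfrac12f_t(x')^2\big).$$
Since $|f_t|\le1$, we have $|u_t|\le2$ and $u_t^2\le\frac92(f_t(x)^2+f_t(x')^2)$. The budget rule therefore gives $\sum_tu_t^2\le9(B+1)$ along every history. By (3), the variables $v_t=\theta\kappa u_t$ satisfy
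$$|v_t|\le\tfrac14,\qquad3\sum_tv_t^2\le\ln(1/\delta).$$

Let $\mathbb E_t$ denote expectation over round $t$ of the execution on $T$, given the past. The log-likelihood ratio of that round between $T$ and $T'$ is
$$L_t=\kappa u_t+\ln\mathbb E_t[e^{-\kappa u_t}].$$
Using $e^a\le1+a+a^2$ for $|a|\le1$, we get
$$\theta\ln\mathbb E_t[e^{-v_t/\theta}]\le-\mathbb E_t[v_t]+\mathbb E_t[v_t^2].$$
Using $\ln(1+a)\ge a-a^2$ for $a\ge-1/2$, we get $e^{v-3v^2}\le1+v-v^2$ for $|v|\le1/4$. Hence
$$\ln\mathbb E_t[e^{v_t-3v_t^2}]\le\mathbb E_t[v_t]-\mathbb E_t[v_t^2].$$
Adding the two bounds gives $\mathbb E_t[e^{\theta L_t-3v_t^2}]\le1$. It follows that $\mathbb E[e^{\theta\sum_tL_t}]\le1/\delta$. By Markov's inequality, $\Pr[\sum_tL_t>\varepsilon]\le e^{-\theta\varepsilon}/\delta=\delta$, which implies the claim. ∎

**Lemma 13.** *There is a fixed $t\le\lceil nh/\beta\rceil$ such that $\mathbb E[\Lambda(p_i,q_t)]\le3\beta/n$ for every $i$. Here $p_i$ is the law of $X_i$ given $W_t$ and $X_{<i}$.*

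*Proof.* We first show that few records exhaust their budget. Let
$$\Phi_t=\sum_x\sqrt{q_t(x)}\,\exp\Big(\tfrac12\sum_{s\le t}f_s(x)^2\Big).$$
If $q_t(x)=0$ then $q_{t+1}(x)=0$. Otherwise we claim that
$$\sqrt{q_{t+1}(x)}\;e^{f_{t+1}(x)^2/2}\le\frac{q_{t+1}(x)+q_t(x)}{2\sqrt{q_t(x)}}.$$
This is trivial if $q_{t+1}(x)=0$. For inactive $x$ it is the AM–GM inequality. For active $x$ it follows from Lemma 11 and $e^{f^2/2}\le(1-f^2)^{-1/2}$.

Since $q_t$ is a martingale, the right side has conditional expectation $\sqrt{q_t(x)}$. Hence $\mathbb E[\Phi_t]\le\Phi_0\le e^{h/2}$, and for every $t$,
$$\mathbb E[q_t(\mathcal X\setminus U_t)]\le e^{-B/2}\,\mathbb E[\Phi_t]\le\beta/n.\tag{4}$$

Next,
$$\mathbb E[J_t]\le\mathbb E[\mathrm{KL}(q_{t+1}\|q_t)]=I(X;Z_{t+1}\mid W_t).$$
These terms sum to at most $h$. So some $t\le\lceil nh/\beta\rceil$ has $\mathbb E[J_t]\le\beta/n$.

Fix this $t$ and condition on $W_t$. One channel available in step 2 outputs $X_{<i}$, padded to length $n$. It has $q^Z=p_i$ and $I(T;Z)\le nh$, so
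$$\mathbb E[\Lambda_{U_t}(p_i,q_t)]\le J_t+\beta/n.$$
The inactive records contribute at most $\frac12(p_i+q_t)(\mathcal X\setminus U_t)$ to $\Lambda(p_i,q_t)$. This has expectation $q_t(\mathcal X\setminus U_t)$. Average over $W_t$ and use (4). ∎

### 3.3 Removing the Prior

*Proof of Theorem 8.* For each prior $\pi$, use the algorithm of Lemma 10 if $\delta=0$. Otherwise run Refine and output the model $q_t$ of Lemma 13. By Lemma 9, in both cases $\mathbb E[\psi(\mathcal M(T),S)]\le38\beta$ for $T\sim\pi$.

Mixtures of $(\varepsilon,\delta)$-private algorithms are $(\varepsilon,\delta)$-private. So the vectors
$$\big(\mathbb E_{S\sim P_T^n}[\psi(\mathcal M(T),S)]\big)_{T\in\mathcal X^N},$$
taken over private $\mathcal M$ with finite range, form a convex set. Suppose none of them had all coordinates below $39\beta$. A separating hyperplane would then give a prior under which each has average at least $39\beta$, a contradiction. ∎

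## 4 From Max-Information to Privacy and Description Length

### 4.1 Privacy First

We can now prove the main result.

**Theorem 14.** *Let $\mathcal A$ have i.i.d. max-information $(k,\beta)$. Let $N\ge N_0$, as defined in (1), and let $\ell=\lceil k+\log\ln(1/\beta)\rceil$. Then a privacy-first $(\varepsilon,\delta,\ell)$-composition simulates $\mathcal A$ with error $41\beta$.*

*Proof.* By Definition 1, $\psi(q,S)=\mathrm{ex}_k(S,Q_q)$ is a test of level $\beta$. Let $\mathcal M$ be the algorithm given by Theorem 8.

The private step shuffles $T$ and runs $\mathcal M$ to get a model $Z$. It releases $Z$ together with $2^\ell$ independent draws from $Q_Z$. The short step releases the index of the draw selected by Lemma 3, and that draw is the result. The error is at most $\mathbb E[\psi(Z,S)]+\beta$.

Since $T$ is i.i.d., given the shuffled dataset $S$ is a uniform sample from it without replacement, independent of $Z$. This is within total variation distance $n^2/(2N)\le\beta$ of sampling with replacement. Hence $\mathbb E[\psi(Z,S)]\le40\beta$. ∎

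**Remark 15.** Take $\varepsilon=1/n$ and $\delta=0$. Theorems 6 and 14 then identify i.i.d. max-information with the number of bits that must be released after a private step. The identification is exact up to an additive $O(\log(1/\beta))$ and a constant factor in $\beta$.

With more data, the private step can be made nearly free for the *entire* dataset. Theorem 20 of [DFH+15] bounds the $\beta$-approximate max-information of an $\varepsilon$-private algorithm on $N$ i.i.d. records by
$$\log e\cdot\big(\varepsilon^2N/2+\varepsilon\sqrt{N\ln(2/\beta)/2}\big).$$
Theorem 14 requires only $\varepsilon N\ge M$ for some $M=\tilde O(n^2d^2/\beta)$. For $N\ge M^2\ln(2/\beta)$ and $\varepsilon=M/N$, the bound is at most two bits.

### 4.2 Message First

If the short step comes first, the private step has to recover only one output rather than a whole list. We use a non-private counterpart of Theorem 8, whose proof is the conditioning argument of [RT12, BH17, BGK23].

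**Lemma 16.** *Let $\psi$ be a test of level $\beta$ and let $m=\lceil n^2h/\beta\rceil$. There is an algorithm $\mathcal M$ on $m$ records such that, for every $P$ and independent $T\sim P^m$ and $S\sim P^n$, we have $\mathbb E[\psi(\mathcal M(T),S)]\le20\beta$.*

*Proof.* Draw $P$ from a finitely supported prior, and then draw $X_1,X_2,\dots$ i.i.d. from $P$. The entropies $H_j=H(X_{j+1}\mid X_{\le j})$ are nonincreasing and lie in $[0,h]$. So $\sum_{j=0}^m(H_j-H_{j+i})\le ih$ for each $i$, and some $j\le m$ satisfies
$$\sum_{i=0}^{n-1}(H_j-H_{j+i})\le\beta.$$
Output the law $q$ of a new record given the first $j$ records $W$. In Lemma 9 we then have $\mathbb E[\mathrm{KL}(p_{i+1}\|q)]=H_j-H_{j+i}$, by exchangeability. Hence $\mathbb E[\psi]\le18\beta$.

The separation argument of Section 3.3 gives one algorithm that achieves $19\beta$ on any given finite set of distributions $P$. For every algorithm, $\mathbb E[\psi]$ is $(m+n)$-Lipschitz in $P$ with respect to total variation. Taking a sufficiently fine net completes the proof. ∎

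**Theorem 17.** *Let $\mathcal A$ have i.i.d. max-information $(k,\beta)$, let $\delta>0$, and let $\ell=\lceil k+\log(\ln(1/\beta)/\beta)\rceil$. If*
$$N\ge\frac{Cn^2d}{\varepsilon\beta}\log\frac1{\beta\delta},$$
*then a message-first $(\varepsilon,\delta,\ell)$-composition simulates $\mathcal A$ with error $67\beta$.*

*Proof.* The public coins are a uniformly random function $\mathrm{hash}:\mathcal Y\to\{0,1\}^\ell$ and, as in [LE18], independent standard exponential variables $E_y$ for $y\in\mathcal Y$. Let $a_y=\Pr[\mathcal A(S)=y]$, and let $y^*$ minimize $E_y/a_y$. Given $S$, the minimizer has the law of $\mathcal A(S)$, and the minimum is a standard exponential independent of it. The short step releases $\mathrm{hash}(y^*)$.

The private step takes $w=\lceil6+6\ln(1/(\beta\delta))/\varepsilon\rceil$ disjoint blocks of $m$ records outside $S$. On each block it applies Lemma 16, with the test from Theorem 14, to get a model $Z$. It then forms the list
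$$\{y:E_y\le2^k\ln(1/\beta)\,Q_Z(y)\}.$$
The block votes for the first element of its list with the released hash, or for a default element if there is none.

Given $S$ and $Z$, the list misses $y^*$ with probability
$$\sum_{y:a_y>0}a_y\,\beta^{2^kQ_Z(y)/a_y}\le\mathrm{ex}_k(S,Q_Z)+\beta,$$
because $\beta^r\le(1-r)_++\beta$ for $r\ge0$. The expected size of the list is at most $2^k\ln(1/\beta)$. So it contains another element with the same hash with probability at most $\beta$. Each vote therefore differs from $y^*$ with probability at most $22\beta$. By Markov's inequality, $y^*$ receives at least $2w/3$ votes except with probability $66\beta$.

We aggregate by propose-test-release [DL09]. Release the plurality winner if its count plus $\mathrm{Lap}(1/\varepsilon)$ noise exceeds $w/2+1+\ln(1/\delta)/\varepsilon$. Otherwise release the default. A winner with $2w/3$ votes is released except with probability $\beta$, which gives the error bound.

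A record affects only one vote. If changing that vote preserves the winner, the Laplace noise gives $\varepsilon$-privacy. If it does not, both winning counts are at most $w/2+1$. Both executions then release the default except with probability $\delta/2$. ∎

## 5 Lower Bounds

Let a record consist of $D$ fields of $2b$ bits each, so that $d=2bD$. Call the all-zero value *blank*.

> **Algorithm FirstCollision.** Output the lexicographically first pair $(s,v)$ such that $v$ is not blank and two of the $n$ records have value $v$ in field $s$. If there is no such pair, output $\bot$.

**Lemma 18.** *For every $\beta$, FirstCollision has i.i.d. max-information $(2\log(2nD/\beta),\,\beta)$.*

*Proof.* Let $p(s,v)$ be the probability under $P$ that field $s$ has value $v$. These numbers sum to $D$. Call $(s,v)$ *heavy* if $p(s,v)\ge\beta/(n^2D)$. The probability that the output is a pair that is not heavy is at most
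$$\binom n2\sum_{(s,v)\text{ not heavy}}p(s,v)^2\le\beta/2.$$
The heavy pairs and $\bot$ number at most $2n^2D^2/\beta$. Apply Lemma 2 with $Q$ uniform on them and with $\beta/2$ in place of $\beta$. ∎

**Theorem 19.** *Let $n\ge2$, $0<\gamma\le1/C$, $\delta\le\varepsilon/(C\sqrt D)$, $b\ge C\log(nD/\gamma)$ and $\ell\le b/2$. Suppose an $(\varepsilon,\delta,\ell)$-composition $\mathcal B$ on $N$ records simulates FirstCollision with error $\gamma$. Then:*

1. *$N=\Omega(n^2D/(\varepsilon\gamma))$.*
2. *If $\mathcal B$ is privacy-first, then $N=\Omega(n^2D^{3/2}/(\varepsilon\gamma))$.*
3. *If $\mathcal B$ is privacy-first and $\delta=0$, then $N=\Omega(n^2D^2b/(\varepsilon\gamma))$.*

Take $\gamma=67\beta$, and let $b$ be a large constant multiple of $\log(nD/\beta)$. By Lemma 18, the messages in Theorems 14 and 17 then have length at most $b/2$. Also $D=\Theta(d/\log(nd/\beta))$. So all the upper bounds are tight up to the factors omitted from the table.

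Taking $n=2$ and $\beta$ constant gives $k=2\log D+O(1)$, and hence $N=\Omega(2^{k/2})$. This holds for any prescribed message length once $b$ is large enough.

*Proof.* Let $R=\lfloor\binom n2D/(16\gamma)\rfloor$ and $\eta=\binom n2D/R$. Then $16\gamma\le\eta\le32\gamma$ and $R<2^b$.

**The distribution.** For each $s\in[D]$ and $r\in[R]$, independently draw a uniform secret $u_{s,r}\in\{0,1\}^b$ and a uniform $\xi_{s,r}\in[0,1]$. These determine $P$ as follows. To generate field $s$ of record $i$, draw a uniform index $r_{is}\in[R]$ and a bit $a_{is}$ with mean $\xi_{s,r_{is}}^2$. The field is $(r_{is},u_{s,r_{is}})$ if $a_{is}=1$, and blank otherwise.

Call the $DR$ outputs $(s,(r,u_{s,r}))$ *labels*, and let $y_{is}$ be the label with field $s$ and index $r_{is}$. All probabilities below include the choice of $P$.

For $i<j\le n$, let $F_{ijs}$ be the event $r_{is}=r_{js}$. These events are pairwise independent and have probability $1/R$. A collision at $(i,j,s)$ implies $F_{ijs}$ and has probability $\mathbb E[\xi^4]/R=1/(5R)$. By Bonferroni's inequality, some collision occurs with probability at least $\eta/5-\eta^2/2\ge\eta/8$.

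FirstCollision is deterministic, so $\mathcal B$ disagrees with it with probability at most $\gamma\le\eta/16$. A union bound gives
$$\operatorname*{avg}_{i<j\le n,\ s}\ \Pr[\mathcal B(T)=y_{is}\mid F_{ijs}]\ge\frac1{16}.\tag{5}$$

**Part 1.** Suppose $N\le R/(32\varepsilon)$, and condition on $F_{ijs}$. Let $c$ be the number of records with index $r_{is}$ in field $s$. By Markov's inequality, $c\le2+1/\varepsilon\le3/\varepsilon$ except with probability $1/32$.

Fix everything about the dataset except the secret in $y_{is}$. This secret is uniform and affects at most $c$ records. Apply Lemma 5 with $T_0$ the dataset in which the secret is zero, and average over the secret. When $c\le3/\varepsilon$, this gives
$$\Pr[\mathcal B(T)=y_{is}]\le e^3\big(2^{\ell-b}+3\delta/\varepsilon\big)<1/32 .$$
This contradicts (5).

**The list.** Now let $\mathcal B$ be privacy-first. The coins and the private output determine a list $L(T)$ of at most $2^\ell$ possible results. This list is $(\varepsilon,\delta)$-private. Let $\varphi$ be the expected fraction of labels in it.

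Resampling records $i$ and $j$ makes the list, jointly with $P$, independent of their original indices. Group privacy and (5) therefore give $1/16\le e^2(\varphi+2\delta)$. Thus
$$\varphi\ge1/200.\tag{6}$$

**Part 2.** Writing $\xi=\xi_{s,r_{is}}$, define
$$\sigma_{is}=\frac{2(a_{is}-\xi^2)}{\xi(1+\xi)},\qquad V_i=\sum_s\sigma_{is}\,\mathbf 1[y_{is}\in L(T)].$$
Given $P$ and the indices, the $\sigma_{is}$ are independent. They have mean zero and variance $4(1-\xi)/(1+\xi)\le4$.

Fix a label $y$ with field $s$ and index $r$, and let $g(\xi)=\Pr[y\in L(T)\mid\xi_{s,r}=\xi]$. This is a polynomial in $\xi$. At $\xi=0$ the secret is independent of the dataset, so $g(0)\le2^{\ell-b}$. Differentiating the likelihood of the bits $a_{is}$ gives
$$(1-\xi)g'(\xi)=\mathbb E\Big[\mathbf 1[y\in L(T)]\sum_{i:\,r_{is}=r}\sigma_{is}\ \Big|\ \xi_{s,r}=\xi\Big].$$
Moreover $\int_0^1(1-\xi)g'(\xi)\,d\xi=\int_0^1g(\xi)\,d\xi-g(0)$. Summing over labels and using (6), we get
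$$\sum_{i=1}^N\mathbb E[V_i]\ge DR(\varphi-2^{\ell-b})\ge DR/400.\tag{7}$$

Define $V_i'$ like $V_i$, with the same $\sigma_{is}$ and $y_{is}$, but with the list computed after resampling record $i$. Then $\mathbb E[V_i']=0$ and $\mathbb E|V_i'|\le2\sqrt D$. Whatever the list, the score is at most $\sum_s|\sigma_{is}|$ in absolute value, and this bound has expectation at most $2D$. Applying privacy separately to the positive and negative parts of the score gives
$$\mathbb E[V_i]\le\mathbb E[V_i']+(e^\varepsilon-1)\,\mathbb E|V_i'|+4\delta D\le8\varepsilon\sqrt D .$$
Together with (7), this yields $N=\Omega(R\sqrt D/\varepsilon)$.

**Part 3.** By (6), the list contains at least $DR/400$ labels with probability at least $1/400$. For a fixed dataset $T_0$, the list $L(T_0)$ is independent of the secrets. Given that list, the labels belong to it independently, each with probability at most $2^{-b/2}$. So it contains at least $DR/400$ labels with probability at most $2^{DR}\cdot2^{-bDR/800}$. Group privacy over all $N$ records gives
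$$1/400\le e^{\varepsilon N}\,2^{DR(1-b/800)},$$
and hence $N=\Omega(bDR/\varepsilon)$.

Substituting $R=\Theta(n^2D/\gamma)$ proves all three parts. ∎

## 6 Conclusions

On i.i.d. data, max-information is characterized by the two techniques it was introduced to unify: it is the number of bits that remain to be released after a differentially private step. Passing to this normal form takes polynomially more data, with an exponent that depends on the kind of privacy and on the order of the steps. When that much data is unavailable, algorithms such as FirstCollision give guarantees that the compositions of Definition 4 cannot reproduce.

Our private steps come from a minimax argument and may take very long to run. We do not know which efficient algorithms with small max-information have efficient decompositions. We also do not know the optimal cost of a message-first simulation under pure differential privacy.
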